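# On the number of symbols needed to estimate several latent correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng and Feng showed that the common correlation of a latent exchangeable sequence cannot be estimated after thresholding into two categories, but can be estimated at the parametric rate with three. We ask how many categories are needed for $d$ correlations. Each of $n$ units carries $d$ latent variables and is recorded as one of $S$ symbols, by a rule shared by all units. For Gaussian noise and a fixed rule, the critical number of symbols is exactly $d+1+\lceil(\sqrt{8d+1}-1)/2\rceil$. If the rule may depend on $n$, the single phase transition becomes a staircase. No polynomial rate is possible for $S\le d+1$. For $S\ge d+2$ the minimax rate is $n^{-1/(2\ell)}$ up to logarithmic factors, where $\ell$ is the least positive integer with $\binom{S-d+\ell}{\ell+1}\ge S$. The Gaussian law is exceptional: for every other regular symmetric noise law, $d+2$ symbols already give the parametric rate.

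**Key Words:** categorical data; compound symmetry; heat equation; minimax rate; phase transition; quantization

## 1 Introduction

Many data sets record one category for each of many dependent units. A lender gives each borrower a rating, a clinic gives each patient a diagnosis, and a survey offers every respondent the same list of answers. The category usually summarizes several continuous traits, and the units are dependent because they share an environment.

Weng and Feng (2017) studied the case of one trait. Their latent sequence is $X_i=\sqrt{1-a}\,Y_i+\sqrt a\,Z$, so any two units have correlation $a$, and only the interval containing each $X_i$ is observed. They proved that $a$ has no consistent estimator with two intervals and has a $\sqrt n$-consistent estimator with three.

Now give each unit $d$ traits, each with its own common correlation. Cutting every trait into three intervals takes $3^d$ categories. A rule that looks at the traits jointly may need far fewer, which leads to our question:

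> *How many symbols are needed to estimate $d$ common correlations, and what is the best rate with a given number of symbols?*

Counting parameters does not settle this. Conditionally on the common factors, there are $d$ unknown means and $d$ unknown variances. Zhang, Blum, Kaplan and Lu (2016) showed that $S$ symbols cannot identify more than $S-1$ parameters, so identifying all of them takes at least $2d+1$ symbols. But the means are nuisance parameters, and a rule can be designed to ignore most of them. Under Gaussian noise, the heat equation ties the effect of a variance to the effect of a mean, and this limits how much can be ignored. We determine the limit. For $d=10$, for example, a fixed rule needs 15 symbols. Rules tuned to $n$ with 12, 13, 14 and 15 symbols have optimal rates $n^{-1/20}$, $n^{-1/6}$, $n^{-1/4}$ and $n^{-1/2}$, up to logarithms.

Other work on quantized data addresses different constraints. Dirksen, Maly and Rauhut (2022) and Cheng and Chen (2026) estimate covariances from coordinatewise quantized samples. Cole (2026) describes which Gaussian laws are indistinguishable after coordinatewise thresholding. In distributed estimation (Barnes, Han and Özgür, 2020; Lau and Scarlett, 2026) different units may use different rules, which removes the obstruction studied here. That $d$ variances can be read from about $\sqrt{2d}$ unquantized linear combinations is familiar from compressive covariance sensing (Romero et al., 2016), and our fixed-rule construction uses this idea. To our knowledge, the critical alphabet size over all nonlinear rules, the intermediate rates and the special role of Gaussian noise are new.

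Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in Section 5.

## 2 On the estimation of several correlations

### 2.1 Model formulation

Fix $d\ge1$ and $\bar a\in(0,1)$. The parameter is $a\in\mathcal A=(0,\bar a)^d$. The latent vectors $X_1,\dots,X_n\in\mathbb R^d$ have coordinates
$$
X_{ij}=\sqrt{1-a_j}\,Y_{ij}+\sqrt{a_j}\,Z_j .\tag{1}
$$
The $Y_{ij}$ are i.i.d. with density $p$. The vector $Z$ is independent of them and has a positive density on $\mathbb R^d$. All $Y_{ij}$ and $Z_j$ have mean zero and variance one. Thus each trait follows the model of Weng and Feng.

A *rule* with $S\ge2$ symbols is a measurable map $Q=(Q_1,\dots,Q_S)$ from $\mathbb R^d$ to the probability simplex. We observe $A_1,\dots,A_n$, which are independent given the latent vectors, with $A_i=s$ with probability $Q_s(X_i)$. The rule is *deterministic* if every $Q_s$ is an indicator, so that it partitions $\mathbb R^d$ into $S$ cells. All our lower bounds allow randomized rules.

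We use one regularity condition.

**(A)** The density $p$ is symmetric, has finite moments of all orders, and is absolutely continuous with $\int(1+|y|)\,|p'(y)|\,dy<\infty$.

It holds for the normal, logistic and Laplace densities, which are the three noise laws listed by Weng and Feng.

### 2.2 The critical alphabet of a fixed rule

We call $a$ *nonestimable* under a fixed rule if
$$
\liminf_{n\to\infty}\ \inf_T\int_{\mathcal A}\mathbb E_a|T(A_1,\dots,A_n)-a|^2\,da>0 .\tag{2}
$$
This implies that the minimax risk does not vanish and that no estimator is consistent on $\mathcal A$. Let $r$ be the least positive integer with $r(r+1)/2\ge d$, and put
$$
S_d=d+1+r=d+1+\Big\lceil\frac{\sqrt{8d+1}-1}{2}\Big\rceil .
$$

**Theorem 1.** *Let $p$ be the standard normal density.*

1. *If $S<S_d$, then $a$ is nonestimable under every fixed rule.*
2. *If $S\ge S_d$, there are a fixed deterministic rule and estimators $\hat a_n$ with $\sqrt n(\hat a_n-a)=O_p(1)$ for every $a\in\mathcal A$.*

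The proof is in Section 5.2.

**Remark 1.** The sequence $S_d$ begins $3,5,6,8,9,10,12$, and its first term is the transition found by Weng and Feng. The count can be read as follows. Project $X_i$ to $\mathbb R^r$, where a covariance matrix has just enough entries to carry $d$ parameters. Then $r$ symbol probabilities pay for the projected mean, $d$ pay for the correlations, and one is fixed by normalization. Part 1 says that no nonlinear rule does better.

### 2.3 From one transition to a staircase

Now let the rule depend on $n$, while remaining the same for all units. For $S\ge d+2$ define
$$
\ell=\min\Big\{k\ge1:\ \binom{S-d+k}{k+1}\ge S\Big\}.\tag{3}
$$
For $S\le d+1$ put $\ell=\infty$ and read $n^{-1/(2\ell)}$ as 1. The next theorem is our main result.

**Theorem 2.** *Let $p$ be the standard normal density.*

1. *There is $C_0=C_0(d,S)$ such that, for every sequence of rules with $S$ symbols and every sequence of estimators $T_n$,*
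$$
\inf_{a\in\mathcal A}\ \mathrm{pr}_a\Big(|T_n-a|\le n^{-1/(2\ell)}(\log n)^{-C_0}\Big)\longrightarrow0 .
$$
2. *If $S\ge d+2$, there are deterministic rules with $S$ symbols and estimators $\hat a_n$ such that, uniformly over $a\in\mathcal A$,*
$$
\hat a_n-a=O_p\big(n^{-1/(2\ell)}(\log n)^2\big).
$$

The two parts are proved in Sections 5.3 and 5.4.

**Remark 2.** Put $\rho=S-d-1$, and let
$$
M(\rho,k)=\binom{\rho+k}{k}-\rho-1
$$
be the number of monomials in $\rho$ variables with degree between 2 and $k$. For $\rho\ge1$, definition (3) is equivalent to
$$
M(\rho,\ell)<d\le M(\rho,\ell+1).\tag{4}
$$
In particular $\ell=d$ when $S=d+2$, and $\ell=1$ exactly when $S\ge S_d$. For $d=1$ these two alphabet sizes coincide, so the staircase is invisible in the scalar model.

### 2.4 From Gaussian to other noise

**Theorem 3.** *Suppose that $p$ satisfies Condition A and is not normal.*

1. *If $S\le d+1$, then $a$ is nonestimable under every fixed rule.*
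2. *If $S\ge d+2$, there are a fixed randomized rule and estimators $\hat a_n$ with $\sqrt n(\hat a_n-a)=O_p(1)$ for every $a\in\mathcal A$.*

The proof is in Section 5.5.

**Remark 3.** For $d\ge2$ we have $S_d>d+2$. Hence the normal law is the only law satisfying Condition A for which $d+2$ symbols fail. A linear combination of Gaussian traits retains only one combination of their variances. For other noise, its higher cumulants can retain all of them.

## 3 Examples

The table lists the exponent $1/(2\ell)$ of Theorem 2.

| | $S=d+2$ | $d+3$ | $d+4$ | $d+5$ | $d+6$ | $d+7$ |
|---|---|---|---|---|---|---|
| $d=1$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $d=2$ | 1/4 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $d=5$ | 1/10 | 1/4 | 1/2 | 1/2 | 1/2 | 1/2 |
| $d=10$ | 1/20 | 1/6 | 1/4 | 1/2 | 1/2 | 1/2 |
| $d=20$ | 1/40 | 1/10 | 1/6 | 1/4 | 1/4 | 1/2 |

The case $d=2$, $S=4$ shows where the intermediate rates come from. Write $\mu_j=\sqrt{a_j}Z_j$ and $\theta_j=1-a_j$. For $\xi=(\omega+\delta\omega^2,\ \omega-\delta\omega^2)$,
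$$
\log\mathbb E(e^{\xi\cdot X_i}\mid Z)=\omega(\mu_1+\mu_2)+\omega^2\Big\{\frac{\theta_1+\theta_2}{2}+\delta(\mu_1-\mu_2)\Big\}+\omega^3\delta(\theta_1-\theta_2)+O(\delta^2).
$$
After truncation, four symbols can measure this function at three values of $\omega$. This gives $\theta_1+\theta_2$ with bias of order $\delta$, and $\theta_1-\theta_2$ with noise of order $n^{-1/2}/\delta$. The two errors balance at $\delta=n^{-1/4}$.

## 4 Discussion

Encoding the traits jointly reduces the alphabet from $3^d$ to about $d+\sqrt{2d}$. Below that size, a rule for Gaussian noise must trade contamination by the common factors against sampling noise, and Theorem 2 gives the best exponent for this trade. The shared rule is essential. If different units could use different rules, one bit each would suffice: split the units into $2d$ groups and use two thresholds per trait.

Several questions remain. We have not optimized the logarithmic factors in Theorem 2. Our constructions use a known bound $\bar a<1$. Theorem 3 uses symmetry and randomization, and we do not know whether either can be dropped at exactly $d+2$ symbols. It would also be interesting to find the staircase when the noise has unknown correlations across traits.

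## 5 Technical details

### 5.1 Notation and preliminaries

Put $\mu_j=\sqrt{a_j}Z_j$, $\theta_j=1-a_j$, $\lambda=1-\bar a$ and $\Theta=(\lambda,1)^d$. We estimate $\theta$ in place of $a$. Given $Z$, the symbols are i.i.d. with probability vector
$$
F(\mu,\theta)=\int Q(x)\prod_{j=1}^d\theta_j^{-1/2}\,p\Big(\frac{x_j-\mu_j}{\sqrt{\theta_j}}\Big)\,dx .
$$
The vector $\hat F$ of observed frequencies satisfies $\mathbb E(|\hat F-F|^2\mid Z)\le1/n$.

Under Condition A, the location-scale family of $p$ is continuously differentiable in $L^1$, so $F$ is $C^1$. Write $\partial_j=\partial/\partial\mu_j$, use $\partial^\nu$ for higher derivatives in $\mu$, and put $DF(v,h)=D_\mu F\,v+D_\theta F\,h$. Since $\sum_sF_s=1$, the rank of $DF$ is at most $S-1$. For normal noise, $F$ is smooth and
$$
\partial F/\partial\theta_j=\tfrac12\,\partial_j^2F,\qquad j=1,\dots,d.\tag{5}
$$
The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences.

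The first lemma is a version of the classical rank condition for identification (Rothenberg, 1971).

**Lemma 1.** *Assume Condition A, and fix a rule for which (2) fails. There is a dense open set $U\subset\mathbb R^d\times\Theta$ on which $D_\mu F$ has locally constant rank and $DF(v,h)=0$ implies $h=0$. In particular, on $U$,*
$$
d+\operatorname{rank}D_\mu F=\operatorname{rank}DF\le S-1.\tag{6}
$$

*Proof.* Give $\theta$ the uniform prior, so that $(\mu,\theta)$ has a positive density. The data are conditionally independent of $\theta$ given $F$. Every Bayes risk is therefore at least $\mathbb E|\theta-\mathbb E(\theta\mid F)|^2$. Since (2) fails, $\theta$ is almost everywhere equal to a measurable function of $F(\mu,\theta)$.

Let $U$ be the set where both $DF$ and $D_\mu F$ have locally constant rank. It is open and dense by lower semicontinuity of rank. Near a point of $U$, the rank theorem gives $C^1$ coordinates $(y,t)$ in which $F$ depends only on $y$ and the $t$-directions span $\ker DF$. In these coordinates $\theta$ is continuous and almost everywhere equal to a function of $y$. Hence it does not depend on $t$. ∎

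The second lemma removes randomization, in the spirit of Dvoretzky, Wald and Wolfowitz (1951).

**Lemma 2.** *Let $f$ be a rule on $\mathbb R^k$, let $\mathcal V$ be a compact set of positive definite matrices, and let $\eta>0$. There is a deterministic rule $Q$ such that $\int(Q-f)\,dN(m,V)$ and its first derivatives in $(m,V)$ are bounded by $\eta(1+|m|)^{-8}$, for all $m\in\mathbb R^k$ and $V\in\mathcal V$.*

*Proof.* Take $\eta'\in(0,1)$. Tile $\mathbb R^k$ by cubes $B$ with $\operatorname{diam}B\le\eta'(1+|w|)^{-8}$ for all $w\in B$. Cut each cube into slabs of volumes $\int_Bf_s$, and give slab $s$ the symbol $s$. Then $\int_B(Q_s-f_s)=0$.

Let $\varphi(w)$ be the $N(m,V)$ density or one of its first derivatives in $(m,V)$. It satisfies $|\nabla\varphi(w)|\le Ce^{-c|w-m|^2}$. Subtracting from $\varphi$ its value at the center of each cube gives
$$
\Big|\int(Q_s-f_s)\varphi\Big|\le C\eta'\int(1+|w|)^{-8}e^{-c|w-m|^2}dw\le C\eta'(1+|m|)^{-8}.
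$$
Take $\eta'$ small. ∎

The third lemma is a crude form of the classical bound on logarithmic derivatives (Macintyre and Fuchs, 1940). A rational function has *degree at most $k$* if it is a ratio of polynomials of degree at most $k$.

**Lemma 3.** *Let $\phi$ be a rational function of degree at most $k$ on a box $\Omega$, let $x$ be a coordinate, and let $t>0$. Then $|\partial\phi/\partial x|\le(2k/t)|\phi|$ outside a set of measure at most $C_\Omega kt$.*

*Proof.* On almost every line in direction $x$, either $\phi\equiv0$ or $\phi'/\phi$ is a sum of at most $2k$ terms $\pm1/(x-x_i)$ with $x_i\in\mathbb C$. Remove the points within distance $t$ of some $\operatorname{Re}x_i$, and apply Fubini's theorem. ∎

### 5.2 Proof of Theorem 1

**Part 1.** Suppose (2) fails. Fix a point of the set $U$ in Lemma 1. At this point let $q=\operatorname{rank}D_\mu F$ and $\mathcal K=\ker D_\mu F$.

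Because the rank is locally constant, every $v\in\mathcal K$ extends to a smooth local vector field with $D_\mu F\,v=0$. Differentiating in any direction $w\in\mathbb R^d$ gives
$$
D^2_\mu F(v,w)=-D_\mu F\,(\partial_wv)\in\operatorname{range}D_\mu F.\tag{7}
$$
Suppose $q(q+1)/2<d$. Since $\dim\mathcal K^\perp=q$, there is $h\ne0$ such that the quadratic form $\operatorname{diag}(h)$ vanishes on $\mathcal K^\perp$. Such a matrix is a finite sum $\sum_k(v_kw_k^\top+w_kv_k^\top)$ with $v_k\in\mathcal K$. By (5) and (7),
$$
D_\theta F\,h=\tfrac12\sum_jh_j\partial_j^2F=\sum_kD_\mu^2F(v_k,w_k)\in\operatorname{range}D_\mu F .
$$
This contradicts Lemma 1. Hence $q\ge r$, and (6) gives $S\ge S_d$.

**Part 2.** We may take $S=S_d$. Note that $r\le d\le r(r+1)/2$. Let $b_1,\dots,b_r$ be the standard basis of $\mathbb R^r$, and let $b_{r+1},\dots,b_d$ be distinct sums of two different basis vectors. The matrices $b_jb_j^\top$ are linearly independent.

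The rule will depend only on $W_i=\sum_jX_{ij}b_j$. Given $Z$, this vector has law $N(m,V_\theta)$, where
$$
m=\sum_j\mu_jb_j,\qquad V_\theta=\sum_j\theta_jb_jb_j^\top\succeq\lambda\,\mathrm{Id}.
$$
The map $\theta\mapsto(b_j^\top V_\theta b_j)_{j\le d}$ is a linear bijection, because its matrix is the Gram matrix of the $b_jb_j^\top$.

For $R\ge1$ put $\kappa(w)=1/(R^2+|w|^2)$. List the $S-1$ functions $w_1,\dots,w_r,(b_1^\top w)^2,\dots,(b_d^\top w)^2$ as $u_1,\dots,u_{S-1}$. Since $|u_s\kappa|\le2$, the formulas
$$
f_s=\frac1S\Big(1+\frac{u_s\kappa}{2S}\Big)\quad(s<S),\qquad f_S=1-\sum_{s<S}f_s
$$
define a rule. Let $F^0(m,\theta)$ be its probability vector under $N(m,V_\theta)$.

Each $\mathbb E(u_s\kappa)$ is an affine function of $F^0$. So is $g(m,\theta)=\mathbb E\kappa$, because $R^2\kappa=1-|w|^2\kappa$. Let $\tilde m$ and $\tilde V$ be the mean and covariance of the law with density $\kappa/g$ relative to $N(m,V_\theta)$. Define $\tilde\theta$ by $b_j^\top V_{\tilde\theta}b_j=b_j^\top\tilde Vb_j$ for all $j$. Then $(\tilde m,\tilde\theta)=\Psi(F^0)$, where each component of $\Psi$ is a polynomial divided by the square of the affine function representing $g$.

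Differentiating the Gaussian density gives
$$
\tilde m=m+V_\theta\nabla_m\log g,\qquad\tilde V=V_\theta+V_\theta(\nabla_m^2\log g)V_\theta .
$$
Every derivative of $\kappa$ of order $k$ is bounded by $C_kR^{-k}\kappa$, and $\partial g/\partial\theta_j=\frac12(b_j\cdot\nabla_m)^2g$. Hence all derivatives of $\log g$ of orders one to three are $O(1/R)$, uniformly on $\mathbb R^r\times\overline\Theta$. Fix $R$ so large that $\|D(\Psi\circ F^0)-\mathrm{Id}\|\le1/4$ there.

Apply Lemma 2 to $f$, and let $F(m,\theta)$ be the probability vector of the resulting deterministic rule. Jensen's inequality gives $g\ge c(1+|m|)^{-2}$. For small $\eta$, the first two derivatives of $\Psi$ are therefore $O((1+|m|)^8)$ on the segment from $F^0$ to $F$. Also $DF^0$ is bounded. So $\Gamma=\Psi\circ F$ satisfies
$$
\|D\Gamma-\mathrm{Id}\|\le\tfrac14+C\eta\le\tfrac12
$$
when $\eta$ is small. The domain is convex, so $|\Gamma(z)-\Gamma(z')|\ge|z-z'|/2$.

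Let $\hat z$ minimize $|\Gamma(\cdot)-\Psi(\hat F)|$ over $\mathbb R^r\times\overline\Theta$, with an arbitrary value if $\Psi(\hat F)$ is undefined. At the true $z=(m,\theta)$,
$$
|\hat z-z|\le4\,|\Psi(\hat F)-\Psi(F(z))|=O_p(n^{-1/2}).
$$
This holds conditionally on each value of $Z$, and hence unconditionally. ∎

### 5.3 Proof of the lower bound in Theorem 2

Put $L=\log n$. In this section $K$ denotes a quantity $CL^{C'}$ that may change between occurrences, with $C'$ depending only on $(d,S)$.

Suppose that, along a subsequence, some rules and estimators satisfy $\mathrm{pr}_\theta(|\hat\theta-\theta|\le\delta)\ge\varepsilon$ for all $\theta\in\Theta$, where $\varepsilon>0$ is fixed and $\delta=\delta_n>0$. It suffices to prove that, for large $n$,
$$
\delta\ge n^{-1/(2\ell)}/K.\tag{8}
$$
Call the event $|\hat\theta-\theta|\le\delta$ a *success*. Whenever needed we may assume $K\delta\le1/2$, since otherwise (8) already holds.

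**Step 1: reduction to a polynomial model.** Choose $R$ with $\mathrm{pr}(Z\notin[-R,R]^d)\le\varepsilon/2$. Choose a closed cube $\Theta_0\subset\Theta$ with center $\theta^0$ and half-width at most $\lambda/8$. Put $\Omega=[-R,R]^d\times\Theta_0$, and write $z=(\mu,\theta)$.

Take $\theta$ uniform on $\Theta_0$. With probability at least $\varepsilon/4$, the point $z$ lies in $\Omega$ and the conditional probability of success given $z$ is at least $\varepsilon/4$. The law of $z$ is absolutely continuous and does not depend on $n$. So the set $\Omega_0$ of such points has Lebesgue measure at least $c$.

Replace each $Q_s$ by $(1-n^{-2})Q_s+n^{-2}/S$. This changes the conditional law of the data by at most $1/n$ in total variation, and ensures $F_s\ge n^{-2}/S$. We have
$$
\partial^\nu F_s=\mathbb E_z[Q_s(X_1)H_\nu(X_1-\mu)],
$$
where $H_\nu$ is a polynomial of degree $|\nu|$ with bounded coefficients. Splitting at $|X_1-\mu|=L$ gives, for each fixed $\nu$,
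$$
|\partial^\nu F_s|\le CL^{|\nu|}F_s+Ce^{-cL^2}\le CL^{|\nu|}F_s .
$$

The function $F$ extends holomorphically to $\{\mu\in\mathbb C^d,\ \operatorname{Re}\theta_j>0\}$. On compact subsets, it and each of its derivatives are bounded uniformly over rules. Expand $F$ at $(0,\theta^0)$, giving weight one to each $\mu_j$ and weight two to each $\theta_j-\theta_j^0$. Let $P$ be the sum of the terms of weight at most $\lceil6L\rceil$.

Apply Cauchy's estimate to $t\mapsto(\partial^\nu F)(t\mu,\theta^0+t^2(\theta-\theta^0))$ on $|t|\le2$. For each fixed $\nu$, including $\nu=0$, it gives
$$
|\partial^\nu(P-F)|\le C2^{-6L}\le Cn^{-4}\quad\text{on }\Omega .
$$
Moreover $\sum_sP_s=1$. The polynomial $P$ also satisfies (5) exactly, because both sides of (5) lower the weight by two.

Thus $P(z)$ is a positive probability vector on $\Omega$, and replacing $F$ by $P$ changes the law of the data by $O(n^{-3})$. From now on the symbols are i.i.d. with law $P(z)$. Success has probability at least $\varepsilon/8$ on $\Omega_0$. Writing $\|y\|_z^2=\sum_sy_s^2/P_s(z)$, we also have
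$$
\|\partial^\nu P(z)\|_z\le CL^{|\nu|}\qquad(z\in\Omega).\tag{9}
$$

**Step 2: a pointwise information inequality.** We show that there is $\Omega_1\subset\Omega$, of measure at least $c$, on which
$$
|h|\le K\delta\,\big(|v|+\sqrt n\,\|DP(v,h)\|_z\big)\qquad\text{for all }v,h\in\mathbb R^d.\tag{10}
$$
The argument adapts the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

Define a positive definite matrix $G(z)$ by
$$
x^\top Gx=|x|^2+n\|DP\,x\|_z^2,\qquad x\in\mathbb R^{2d}.
$$
The second term is the Fisher information of the sample in direction $x$. Fix $j$, let $e$ be the unit vector of the coordinate $\theta_j$, and put
$$
\sigma_j=(e^\top G^{-1}e)^{1/2},\qquad u=G^{-1}e/\sigma_j .
$$
The vector field $u$ is smooth on $\Omega$, with $u^\top Gu=1$ and $u\cdot e=\sigma_j$.

Each component of $u$ is bounded by one, and its square is rational of degree $O(L)$. On every segment parallel to an axis, it therefore has $O(L)$ intervals of monotonicity. Consequently $\int_\Omega|\operatorname{div}u|\le CL$.

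Fix a smooth function $\chi$ that is positive inside $\Omega$ and zero on its boundary. Let $\mathcal L_z=\prod_iP_{A_i}(z)$ be the likelihood, and put $\psi=\arctan\{(\theta_j-\hat\theta_j)/\delta\}$. Apply the divergence theorem to $\psi\chi\mathcal L_zu$ and sum over all outcomes:
$$
\int_\Omega\chi\,\mathbb E_z[u\cdot\nabla\psi]\,dz=-\int_\Omega\mathbb E_z\Big[\psi\big\{\operatorname{div}(\chi u)+\chi\,u\cdot\nabla\log\mathcal L_z\big\}\Big]dz\le CL .
$$
Here we used the boundedness of $\psi$ and $\mathbb E_z(u\cdot\nabla\log\mathcal L_z)^2\le u^\top Gu=1$.

The quantity $u\cdot\nabla\psi$ is nonnegative, and it is at least $\sigma_j/(2\delta)$ on success. Hence $\int_{\Omega_0}\chi\sigma_j\le CL\delta$. Remove a thin boundary layer from $\Omega_0$ and apply Markov's inequality for each $j$. This leaves a set $\Omega_1$ of measure at least $c$ on which all $\sigma_j\le CL\delta$.

For $x=(v,h)$, the Cauchy–Schwarz inequality gives $|h_j|\le\sigma_j(x^\top Gx)^{1/2}$. Absorbing the resulting term $K\delta|h|$ on the left proves (10).

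**Step 3: differential identities.** Let $d+q$ be the maximal rank of the polynomial matrix $DP$. It is attained outside a null set, and $q\le\rho=S-d-1$.

Consider a point of $\Omega_1$ where it is attained. The kernel of $DP$ has dimension $d-q$, and by (10) its vectors satisfy $|h|\le K\delta|v|$. In particular the kernel projects injectively to the $v$-coordinates, so $q\ge0$.

Take a basis of the projected kernel, and choose a set $J$ of $d-q$ coordinates whose minor is largest in absolute value. Let $I=\{1,\dots,d\}\setminus J$. By Cramer's rule, the kernel has a basis
$$
\Big(e_j-\sum_{i\in I}\alpha_{ji}e_i,\ -2\beta_j\Big),\qquad j\in J,
$$
with $|\alpha_{ji}|\le1$, and hence with $|\beta_j|\le K\delta$. One choice of $J$ works on a subset $\Omega_2\subset\Omega_1$ of measure at least $c$.

On $\Omega_2$, the $d+q$ columns $\partial_iP$ $(i\in I)$ and $\partial P/\partial\theta_k$ $(k\le d)$ are linearly independent. They therefore form a basis of the column space of $DP$ over the field of rational functions. By Cramer's rule again, the $\alpha_{ji}$ and $\beta_{jk}$ agree almost everywhere on $\Omega_2$ with rational functions of degree $O(L)$. Using (5), these functions satisfy the identities
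$$
\partial_jP=\sum_{i\in I}\alpha_{ji}\,\partial_iP+\sum_{k=1}^d\beta_{jk}\,\partial_k^2P,\qquad j\in J.\tag{11}
$$

Let $k_0$ be an integer depending only on $(d,S)$, to be specified in Step 4. Apply Lemma 3, with $t$ a sufficiently small multiple of $1/L$, to the $\alpha_{ji}$, the $\beta_{jk}$, their $\mu$-derivatives up to order $k_0$, and the polynomials $\partial_kP_s$. These are boundedly many functions, each of degree $O(L)$, so the exceptional sets do not cover $\Omega_2$. We obtain a point $z\in\Omega_2$ at which no denominator vanishes and
$$
|\partial^\nu\alpha_{ji}|\le K,\quad|\partial^\nu\beta_{jk}|\le K\delta\quad(|\nu|\le k_0),\qquad|\partial_k^2P_s|\le K|\partial_kP_s| .\tag{12}
$$

Suppose $S\le d+1$. Then $q=0$ and $I$ is empty. By (11) and (12),
$$
\max_j|\partial_jP_s|\le K\delta\max_j|\partial_jP_s|
$$
at $z$. If $K\delta<1$, all $\partial_jP_s$ vanish there. Then (12) and (5) give $DP(z)=0$, contradicting (10). This proves (8) when $\ell=\infty$.

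**Step 4: counting derivatives.** Now let $S\ge d+2$. A *term of level $t$* is an expression $\phi\,\partial^\nu P$ with $1\le|\nu|\le t+2$, where $\phi$ is a constant times a product of $\mu$-derivatives of the $\alpha$'s and $\beta$'s, with exactly $t$ factors coming from the $\beta$'s. Derivatives of order zero and empty products are allowed. Thus $\partial_k^2P$ is a term of level zero.

Suppose a term of level $t$ has $\nu_j>0$ for some $j\in J$. Apply $\partial^{\nu-e_j}$ to (11), expand by the Leibniz rule, and substitute. The first sum in (11) produces terms of level $t$ with fewer $J$-derivatives on $P$. The second sum produces terms of level $t+1$.

Start from $\partial_k^2P$ and repeat this operation on terms of level at most $\ell-2$ for as long as possible. The process ends after a number of steps bounded in terms of $d$ and $\ell$. Choose $k_0$ to bound the order of every derivative of a coefficient that occurs.

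Each remaining term either has level $\ell-1$, or has only $I$-derivatives on $P$, of total order at most $\ell$. By (9) and (12), at the point $z$,
$$
\partial_k^2P=\sum_{\nu\in\mathbb N^I,\ 1\le|\nu|\le\ell}c_{k\nu}\,\partial^\nu P+R_k,\qquad|c_{k\nu}|\le K,\quad\|R_k\|_z\le K\delta^{\ell-1}.
$$

The number of multi-indices $\nu\in\mathbb N^I$ with $2\le|\nu|\le\ell$ is $M(q,\ell)\le M(\rho,\ell)<d$, by (4). So there is a unit vector $h\in\mathbb R^d$ with $\sum_kh_kc_{k\nu}=0$ for all of them.

Put $v_i=-\frac12\sum_kh_kc_{k,e_i}$ for $i\in I$, and $v_j=0$ for $j\in J$. Then $|v|\le K$, and (5) gives $DP(v,h)=\frac12\sum_kh_kR_k$. Inequality (10) now yields
$$
1\le K\delta+K\sqrt n\,\delta^{\ell},
$$
which implies (8). ∎

### 5.4 Proof of the upper bound in Theorem 2

Here $\rho=S-d-1\ge1$. We first construct, for small $\delta>0$, an $(S-1)\times d$ matrix $\Xi$ and a $d\times(S-1)$ matrix $B$ with
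$$
\Xi=O(1),\qquad B\,\Xi^{(2)}=\mathrm{Id},\qquad B\,\Xi=O(\delta),\qquad B=O(\delta^{1-\ell}),\tag{13}
$$
where $\Xi^{(2)}$ is the entrywise square of $\Xi$.

Consider polynomials in $u\in\mathbb R^\rho$. By polarization, squares of polynomials vanishing at the origin span all polynomials with no terms of degree below two. Choose $M(\rho,\ell)$ such squares whose truncations at degree $\ell$ are linearly independent. By (4), we can extend them to $d$ squares $\eta_1^2,\dots,\eta_d^2$, with $\eta_j(0)=0$, whose truncations at degree $\ell+1$ are linearly independent. The space
$$
\mathcal W=\operatorname{span}\{u_1,\dots,u_\rho,\eta_1^2,\dots,\eta_d^2\}
$$
has dimension $S-1$ and two properties:

- Truncation at degree $\ell+1$ is injective on $\mathcal W$.
- Every polynomial vanishing at the origin agrees with an element of $\mathcal W$ up to $O(|u|^{\ell+1})$.

By the first property and Gaussian elimination, $\mathcal W$ has a basis $(w_k)$ whose lowest-order homogeneous parts $w_k^\circ$ are linearly independent and have degrees $d_k\le\ell+1$. Choose $\omega_1,\dots,\omega_{S-1}\in\mathbb R^\rho$ so that the matrix $(w_k^\circ(\omega_s))$ is invertible. We have
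$$
w_k(\delta\omega_s)=\delta^{d_k}\{w_k^\circ(\omega_s)+O(\delta)\}.
$$
Hence every $y\in\mathbb R^{S-1}$ is interpolated at the points $\delta\omega_s$ by a unique element of $\mathcal W$, with coefficients $O(\delta^{-\ell-1}|y|)$.

Let $By$ be $\delta^2$ times the vector of coefficients of $\eta_1^2,\dots,\eta_d^2$ in this interpolant, and put $\Xi_{sj}=\eta_j(\delta\omega_s)/\delta$. The first, second and fourth claims in (13) are immediate. For the third, write $\eta_j=w+O(|u|^{\ell+1})$ with a fixed $w\in\mathcal W$. The interpolant of $(\eta_j(\delta\omega_s))_s$ then has bounded coefficients, so $B\Xi=O(\delta)$.

Now take $\delta=n^{-1/(2\ell)}$ and $L=\log n$, and let $\xi_s$ be row $s$ of $\Xi$. For a small constant $c_0>0$, define a rule by
$$
f_s(x)=c_0\,e^{\xi_s\cdot x/L}\,\mathbf 1\{|x|\le2L\}\quad(s<S),\qquad f_S=1-\sum_{s<S}f_s .
$$
Replace it by a deterministic rule, using Lemma 2 with tolerance $1/n$.

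Since $|\mu|\le|Z|$, the event $|\mu|\le L$ has probability tending to one, uniformly in $a$. On this event the Gaussian moment generating function gives
$$
F_s=c_0\exp\Big\{\frac{(\Xi\mu)_s}{L}+\frac{(\Xi^{(2)}\theta)_s}{2L^2}\Big\}+O(n^{-1}),\qquad s<S,
$$
and these probabilities are bounded away from zero. Define
$$
\hat\theta=2L^2B\,\big(\log(\hat F_s/c_0)\big)_{s<S},
$$
with an arbitrary value if one of these frequencies is zero. By (13), uniformly in $a$,
$$
\hat\theta-\theta=2L\,B\Xi\mu+O_p\big(L^2\delta^{1-\ell}n^{-1/2}\big)=O_p(L^2\delta).\qquad∎
$$

### 5.5 Proof of Theorem 3

**Part 1.** Suppose $S\le d+1$ and (2) fails. By (6), $D_\mu F=0$ on a dense set, and hence everywhere. Let $p_\theta$ be the density of the noise vector $(\sqrt{\theta_j}Y_{1j})_{j\le d}$. Then $F(\cdot,\theta)=Q*p_\theta$ is a constant $F(\theta)$. Convolutions commute, so
$$
F(\theta)=Q*p_\theta*p_{\theta'}=F(\theta')
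$$
for all $\theta,\theta'$. Thus $DF=0$, contradicting (6).

**Part 2.** We use two classical facts.

- If the exponential of a polynomial is a characteristic function, the polynomial has degree at most two (Marcinkiewicz, 1939).
- A matrix $(t_j^{m_i})$ with distinct $t_j>0$ and distinct nonnegative integers $m_i$ is invertible, by Descartes' rule of signs.

Let $\psi$ be the logarithm of the characteristic function of $p$. Near zero it is real, even and smooth. Infinitely many of its Taylor coefficients are nonzero. Otherwise the Taylor series of the characteristic function would converge everywhere to the exponential of a polynomial. The characteristic function would then equal this sum, and $p$ would be normal. Therefore
$$
\psi(t)=\sum_{i=1}^d\gamma_it^{2k_i}+O(t^{2k_d+2}),\qquad1\le k_1<\dots<k_d,\quad\gamma_i\ne0,
$$
and this expansion may be differentiated once.

Choose $c_1,\dots,c_d>0$ so that the intervals $[\lambda c_j^2,c_j^2]$ are disjoint. Put $y_j=c_j^2\theta_j$ and $\Pi_i(y)=\sum_jy_j^{k_i}$. Then $\Pi(y)-\Pi(y')=\mathcal J\,(y-y')$, where column $j$ of $\mathcal J$ is the average of $(k_it^{k_i-1})_{i\le d}$ over $t$ between $y_j$ and $y_j'$.

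By multilinearity, $\det\mathcal J$ is an average of the determinants $\det(k_it_j^{k_i-1})$. These never vanish on the product of the intervals, which is compact and connected. So they have one sign and are bounded away from zero. It follows that $|\Pi(y)-\Pi(y')|\ge c|y-y'|$.

For small $\epsilon>0$ and $s=1,\dots,d$, define
$$
\Lambda_s(\theta)=\sum_j\psi(s\epsilon\sqrt{y_j})=\sum_i\gamma_i(s\epsilon)^{2k_i}\Pi_i(y)+O(\epsilon^{2k_d+2}).
$$
The error bound holds in $C^1(\overline\Theta)$. The matrix $(\gamma_i(s\epsilon)^{2k_i})_{s,i}$ has an inverse of norm $O(\epsilon^{-2k_d})$. Hence an invertible linear transformation of $\Lambda$ equals $\Pi+O(\epsilon^2)$ in $C^1$. Fixing $\epsilon$ small, we obtain
$$
|\Lambda(\theta)-\Lambda(\theta')|\ge c\,|\theta-\theta'|\qquad\text{on }\overline\Theta.\tag{14}
$$

Put $W=\epsilon\sum_jc_jX_{ij}$ and $m=\epsilon\sum_jc_j\mu_j$. List the functions $\sin W,\cos W,\cos2W,\dots,\cos dW$ as $g_1,\dots,g_{d+1}$. Use the rule $Q_s=(1+g_s)/(2d+2)$ for $s\le d+1$, and give the remaining probability to symbol $d+2$. Its probability vector determines
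$$
\mathbb E(\sin W\mid Z)=e^{\Lambda_1}\sin m,\qquad\mathbb E(\cos sW\mid Z)=e^{\Lambda_s}\cos sm,\quad s=1,\dots,d.
$$

The two equations with frequency one determine $\Lambda_1$ and $m$ modulo $2\pi$. Since $m$ has a density, almost surely $\cos sm\ne0$ for all $s\le d$. The other equations then determine $\Lambda_2,\dots,\Lambda_d$.

Thus $\Lambda$ is a fixed function of $F$ that is almost surely smooth near the true value. Substituting $\hat F$ gives $\hat\Lambda=\Lambda(\theta)+O_p(n^{-1/2})$. By (14), a minimizer of $|\Lambda(\cdot)-\hat\Lambda|$ over $\overline\Theta$ is $\sqrt n$-consistent. ∎
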